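\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\CWTM}{CWTM}

\title{Trim, then Reweight:\\ The Exact Price of Byzantine ML under Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the honest machines of a distributed learning system hold heterogeneous data, Byzantine machines can impose an error that no amount of training removes. The known upper and lower bounds on this error differ by constant factors. If the heterogeneity grows with the gradient, the upper bounds also become void before the lower bounds rule out learning.

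We determine the error exactly. With $f$ Byzantine workers among $n$, and smooth losses with $(G,B)$-gradient dissimilarity, the minimax squared gradient norm is $fG^2/(n-(2+B^2)f)$ whenever the denominator is positive. The lower bound holds for randomized algorithms. The upper bound is attained by a deterministic algorithm, \emph{log-barrier reweighting} (LBR), that knows neither $G$ nor $B$. We show that every deterministic method that sees only robust aggregates loses a factor of at least four. We also prove that the trimmed mean has robustness coefficient exactly $f/(n-2f)$, the smallest possible, and obtain the exact error in expectation for the stochastic heavy ball method.
\end{abstract}

\section{Introduction}

In Byzantine machine learning (ML), a server trains a model with $n$ workers, $f$ of which may lie. The usual defense is distributed gradient descent (D-GD) with a robust aggregation rule in place of the average. Under heterogeneity this cannot be fully successful, because an unusual report may be honest.

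Allouah et al.~\cite{fixing} gave deterministic guarantees of the right order for this problem. If the honest gradients have variance at most $G^2$, their main theorem bounds the squared gradient norm after $T$ steps by $\mathcal O(\kappa G^2+1/T)$. Here $\kappa$ is the \emph{robustness coefficient} of the rule, which their nearest neighbor mixing (NNM) reduces to $\mathcal O(f/n)$ when $f/n$ is bounded away from $1/2$. Later work allowed the variance to grow with the gradient at a rate $B^2$~\cite{tight} and found better coefficients~\cite{gaucher,multikrum}. In this more general model the upper bounds require $\kappa B^2<1$. A constant factor in $\kappa$ then decides whether there is any guarantee at all.

\paragraph{Main result.} Let
\[
\kappa_*=\frac{f}{n-2f},\qquad
\varepsilon_*=\frac{\kappa_*G^2}{1-\kappa_*B^2}=\frac{f\,G^2}{n-(2+B^2)f}.
\]
We prove that $\varepsilon_*$ is the exact minimax error for all $f/n<1/(2+B^2)$. For every $\rho\in(0,1]$ with $(1+\rho)\kappa_*B^2<1$, our deterministic algorithm returns after $T$ rounds a model $\hat\theta$ with
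\[
\norm{\nabla\loss_\cH(\hat\theta)}^2\le
\frac{(1+\rho)\kappa_*G^2+C_\rho L\Delta/T}{1-(1+\rho)\kappa_*B^2}.
\]
Here $\loss_\cH$ is the honest loss, $L$ its smoothness constant and $\Delta$ the initial optimality gap. The constant $C_\rho$ depends only on $\rho$, and letting $\rho$ decrease with $T$ yields $\varepsilon_*$ itself. Table~\ref{tab:compare} compares this with earlier bounds.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Result & Non-vanishing error & Type\\
\midrule
\cite{fixing} with trimmed mean, as stated ($B=0$) & $24(1+\kappa_*)\,\varepsilon_*$ & upper, deterministic\\
\cite{tight} with the Huber rule of \cite{gaucher} & $\frac{2fG^2}{n-(3+2B^2)f}$ & upper, average iterate\\
\cite{fixing,tight} & $\varepsilon_*/4$ & lower\\
\midrule
Corollary~\ref{cor:exact} & $\varepsilon_*$ & upper, deterministic\\
Proposition~\ref{prop:lower} & $\varepsilon_*$ & lower, randomized\\
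\bottomrule
\end{tabular}
\caption{Bounds on the squared gradient norm as $T\to\infty$. ``Average iterate'' means that the error is averaged over the trajectory.}
\label{tab:compare}
\end{table}

\paragraph{Technical contributions.} We first show that the coordinate-wise trimmed mean has coefficient $\kappa_*$. This gives the right error on average over a trajectory, but it does not tell the server which iterate to return. No aggregation rule can do so: a deterministic server that sees only aggregates has error at least $4\varepsilon_*/(1-\kappa_*B^2)$. Our main contribution is a way past this obstruction. LBR assigns weights to the workers and chooses them with a logarithmic barrier. Each epoch either certifies one iterate or rules out a whole convex set of weights. The number of epochs does not depend on $n$, $f$ or the dimension.

\paragraph{Scope.} The results are theoretical, and we report no experiments. Our constant $C_\rho=\mathcal O(\rho^{-5}\log^2(2/\rho))$ is large, and we claim optimality only for the non-vanishing error.

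\paragraph{Paper outline.} Section~\ref{sec:back} gives the setting, the lower bound and the related work. Section~\ref{sec:dgd} determines what aggregation alone can achieve. Section~\ref{sec:lbr} presents LBR and the main theorem. Section~\ref{sec:stoch} treats stochastic gradients. All proofs are in Appendices~\ref{app:robust}--\ref{app:shb}.

\section{Background \& Related Work}\label{sec:back}

There are $n$ workers, and a fixed unknown set $\cH\subset[n]$ of $h=n-f$ of them is honest, where $1\le f<n/2$. Each honest worker has a differentiable loss $\loss_i\colon\R^d\to\R$. We assume that $\loss_\cH=\frac1h\sum_{i\in\cH}\loss_i$ is $L$-smooth, meaning that its gradient is $L$-Lipschitz. We also assume that $\Delta=\loss_\cH(\theta_0)-\inf\loss_\cH$ is finite, where $\theta_0$ is the initial model.

In each round the server announces a model $\theta$ and receives reports $g^{(1)},\dots,g^{(n)}$. An honest report equals $\nabla\loss_i(\theta)$, and the other reports are arbitrary.

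\begin{assumption}[$(G,B)$-gradient dissimilarity]\label{asp:het}
For all $\theta\in\R^d$,
\[
\frac1h\sum_{i\in\cH}\norm{\nabla\loss_i(\theta)-\nabla\loss_\cH(\theta)}^2\le G^2+B^2\norm{\nabla\loss_\cH(\theta)}^2 .
\]
\end{assumption}

This is the model of~\cite{tight}. The model of~\cite{fixing} is the case $B=0$.

\paragraph{Objective with Byzantine workers.} The \emph{error} of an output $\hat\theta$ is $\norm{\nabla\loss_\cH(\hat\theta)}^2$.

\begin{definition}[Resilience and error floor]
Following~\cite{fixing}, an algorithm is \emph{$(f,\varepsilon)$-Byzantine resilient} if its error is at most $\varepsilon$ in every execution. Let $e(T,D)$ be its worst-case error with $T$ rounds, over all attacks and all instances as above with $\Delta\le D$. Its \emph{error floor} is $\sup_{D}\limsup_{T\to\infty}e(T,D)$. For randomized algorithms, $e(T,D)$ is the worst-case expected error.
\end{definition}

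\paragraph{The price of heterogeneity.} Karimireddy et al.~\cite{bucketing} proved a lower bound of order $fG^2/n$. The two-scenario arguments of~\cite{fixing,tight} give $\varepsilon_*/4$, and \cite{tight} also shows that learning is impossible when $f/n\ge1/(2+B^2)$. We use the same three groups of workers with different losses, and remove the factor $4$.

\begin{proposition}\label{prop:lower}
Let $\varepsilon>0$ satisfy $(1-\kappa_*B^2)\varepsilon\le\kappa_*G^2$. There are two instances satisfying Assumption~\ref{asp:het}, with bounded $L$-smooth local losses, such that every randomized algorithm has expected error at least $\varepsilon$ on one of them, for any number of rounds. Hence every error floor is at least $\varepsilon_*$ if $\kappa_*B^2<1$, and is infinite otherwise.
\end{proposition}

\paragraph{Existing solutions.} Every robustness coefficient is at least $\kappa_*$~\cite[Proposition~6]{fixing}. For the trimmed mean~\cite{yin}, the bound in~\cite{fixing} is $6\kappa_*(1+\kappa_*)$. Bareilles et al.~\cite{multikrum} propose to study exact coefficients, and bound those of Krum and MultiKrum. Gaucher et al.~\cite{gaucher} obtain $2f/(n-3f)$ with a Huber estimator. We know of no earlier proof that a rule attains $\kappa_*$. Shi et al.~\cite{shi} and Ruan et al.~\cite{ruan} give bounds for stochastic methods that are tight up to constants. Their lower bounds concern a worst-case rule with a given coefficient.

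\paragraph{Related techniques.} Several ingredients of LBR come from elsewhere. Capped weights are standard in robust mean estimation; see, e.g.,~\cite{zhu}. Alistarh et al.~\cite{alistarh} expose Byzantine workers, under homogeneity, by accumulating inner products with their reports. Maximizing a sum of logarithms is the principle of proportional fairness~\cite{kelly}. Bounding a difference of means by a $\chi^2$-divergence is the Hammersley--Chapman--Robbins argument~\cite{chapman}. Our use of cuts and sublevel sets is in the spirit of level bundle methods~\cite{level}.

\section{Robust Distributed Gradient Descent}\label{sec:dgd}

We first identify an optimal aggregation rule, and then show why it is not enough.

\subsection{Description of Robust D-GD}

At step $t$, the server collects reports at $\theta_{t-1}$, computes $R_t=F(g_t^{(1)},\dots,g_t^{(n)})$, and sets $\theta_t=\theta_{t-1}-\gamma R_t$. The version in~\cite{fixing} uses $\gamma=1/L$ and returns the model $\theta_{t-1}$ with the smallest $\norm{R_t}$.

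We take $F=\CWTM$, the coordinate-wise trimmed mean. In each coordinate it removes the $f$ largest and $f$ smallest values and averages the rest. Throughout, we write $\mu_t=\nabla\loss_\cH(\theta_{t-1})$.

\subsection{Analysis of Robust D-GD}

For $S\subseteq[n]$, let $\bar x_S=\frac1{|S|}\sum_{i\in S}x_i$ and $\Var_S(x)=\frac1{|S|}\sum_{i\in S}\norm{x_i-\bar x_S}^2$.

\begin{definition}[$(f,\kappa)$-robustness~\cite{fixing}]
A rule $F$ is \emph{$(f,\kappa)$-robust} if $\norm{F(x_1,\dots,x_n)-\bar x_S}^2\le\kappa\Var_S(x)$ for all inputs and all $S$ with $|S|=h$.
\end{definition}

\begin{proposition}\label{prop:cwtm}
In every dimension, $\CWTM$ is $(f,\kappa_*)$-robust.
\end{proposition}

Thus no other rule, and no pre-aggregation step, improves on the worst case of the trimmed mean. Inserting this coefficient in the analysis of~\cite{tight} gives the next lemma, which we use to initialize LBR.

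\begin{lemma}\label{lem:gd}
Let Assumption~\ref{asp:het} hold with $\kappa_*B^2<1$. Then $N$ steps of robust D-GD with $\CWTM$ and $\gamma=1/L$ satisfy
\[
\frac1N\sum_{t=1}^N\norm{\mu_t}^2\le E_0:=\frac{\kappa_*G^2+2L\Delta/N}{1-\kappa_*B^2},
\qquad \min_{t\le N}\norm{R_t}^2\le4E_0 .
\]
\end{lemma}

\paragraph{Suboptimality of aggregation alone.} Resilience requires one good iterate in every execution. Call an algorithm \emph{aggregate-only} if its queries and output depend on the reports only through $R_1,R_2,\dots$, where $F$ is $(f,\kappa)$-robust for some finite $\kappa$. This includes robust D-GD as analyzed in~\cite{fixing}, with or without NNM.

\begin{proposition}\label{prop:barrier}
If $\kappa_*B^2<1$, every deterministic aggregate-only algorithm has error floor at least $4\varepsilon_*/(1-\kappa_*B^2)$.
\end{proposition}

The loss is a factor $4$ when $B=0$, and it is unbounded near the breakdown point.

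\begin{remark}
Theorem~1 of~\cite{fixing} states the bound $4\kappa G^2+4L\Delta/T$. The last step of its proof equates the norm of the true gradient with that of the aggregate. The triangle inequality repairs this and gives the leading constant $9$ in place of $4$, so the order of the bound is unaffected.

The constant $9$ is needed. Take $n=3$, $f=L=G=1$ and honest gradients $\theta\pm1$. The trimmed mean has $\kappa=1$, and the adversary can make it equal either honest value. From $\theta_0\in(2,3)$ it can produce the aggregates $\theta_0-1,2,-2,2,\dots$, so the error is $\theta_0^2$ for every $T$. We do not use that theorem below.
\end{remark}

\section{Fixing by Log-Barrier Reweighting}\label{sec:lbr}

By Proposition~\ref{prop:barrier}, an optimal deterministic server must look at the individual reports. LBR uses them to learn how much weight each worker should receive.

\subsection{Description of LBR}

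Given $\rho\in(0,1]$ and $T\ge1$, set
\[
\eta=\frac{\rho}{14},\quad a=\eta^3,\quad \xi=\frac{\eta^2}{2},\quad c=(1-\eta)^{-3},\quad
K=\Big\lceil\frac{\log(1/\eta)}{\xi}\Big\rceil,\quad J=6K,\quad N=\Big\lfloor\frac T{J^2}\Big\rfloor .
\]
The weights and the barrier are
\[
W=\Big\{w\in[0,1/h]^n:\sum_iw_i=1\Big\},\qquad
\Psi(w)=\frac{1+a}{f}\sum_{i=1}^n\log\frac{1+a}{hw_i+a}.
\]
The function $\Psi$ is convex and nonnegative on $W$. The uniform distribution on $\cH$, denoted by $u$, belongs to $W$. Given the reports of one round and their trimmed mean $R$, define
\[
g_w=\sum_iw_ig^{(i)},\qquad
V(w)=\frac fh\sum_iw_i\norm{g^{(i)}-R}^2,\qquad
\phi(w)=V(w)+\frac{\norm{g_w}^2}{\eta}.
\]
Thus $g_u$ is the true gradient. A subscript $t$ on $R$, $V$ or $\phi$ indicates the step.

The server maintains a convex piecewise affine function $Z$ on $W$, which records the evidence against each weight vector. For levels $Y_0<Y_1<\cdots$ and integers $j,k\ge0$, the current $Z$ defines the \emph{cells}
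\[
C_{j,k}=\{w\in W:\ Z(w)\le Y_j,\ \Psi(w)\le ck\xi\}.
\]

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: Log-barrier reweighting (LBR).} Input: $n,f,L,T,\rho,\theta_0$.
\smallskip\hrule
\begin{enumerate}
\item If $N=0$, return $\theta_0$. Otherwise run $N$ steps of robust D-GD with $\CWTM$ and $\gamma=1/L$. Let $r$ be the smallest aggregate norm, observed at the model $\theta^\dagger$. If $r=0$, return $\theta^\dagger$. Set $Y_j=e^{j\xi}r^2/4$ and $Z\equiv Y_0$.
\item Process the pairs $(j,k)$ with $j+k\le J$ in nondecreasing order of $j+k$. Skip a pair if $C_{j,k}$ is empty. Otherwise run the following \emph{epoch}, starting again from $\theta_0$. For $t=1,\dots,N$:
\begin{enumerate}
\item Collect reports at $\theta_{t-1}$. Let $w_t$ minimize $\phi_t$ over $C_{j,k}$, and let $v_t=g_{w_t}$.
\item If $\phi_t(w_t)\le Y_{j+1}$, return $\theta_{t-1}$.
\item Set $\lambda_t=Y_{j+1}/\phi_t(w_t)$ and $\theta_t=\theta_{t-1}-\lambda_tv_t/L$. Give worker $i$ the score
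\[
b_{t,i}=\frac fh\norm{g_t^{(i)}-R_t}^2+\frac{2\ip{g_t^{(i)}}{v_t}-\norm{v_t}^2}{\eta}.
\]
\end{enumerate}
At the end of the epoch, let $\bar b=\frac1N\sum_t\lambda_tb_t$ and replace $Z(w)$ by $\max\{Z(w),\ip{w}{\bar b}\}$.
\item If all pairs have been processed, return $\theta^\dagger$.
\end{enumerate}
\hrule\medskip

\begin{remark}
The workers only send gradients. In each round the server spends $\mathcal O(dn^2)$ operations on the trimmed mean and the Gram matrix, the same order as NNM. It also solves a convex program in $n$ variables whose size does not depend on $d$. We take these programs to be solved exactly, as is customary for the geometric median.
\end{remark}

\subsection{Analysis of LBR}

The first lemma is the source of the exact constant. It shows that $g_w$ is close to the true gradient unless moving $w$ toward $u$ lowers the barrier quickly.

\begin{lemma}\label{lem:chi}
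Let $w\in W$ and $\alpha\in(0,1)$. Set $w'=(1-\alpha)w+\alpha u$ and
\[
\chi=\frac1{1-\alpha}+\frac{\Psi(w)-\Psi(w')}{\alpha},\qquad \zeta=\frac{\alpha+a}{1-\alpha}.
\]
Then $\chi\ge0$, and for any reports, $\norm{g_u-g_w}^2\le\chi\,\big(V(w)+\zeta V(u)\big)$.
\end{lemma}

Points of the first nonempty cell nearly minimize $\log Z+\Psi/c$. This bounds $\chi$ by roughly $Z(u)/Y_j$, and leads to the following certificate.

\begin{lemma}\label{lem:cert}
Let $Z\colon W\to[Y_0,\infty)$ be convex with $Z(u)\le E$. Suppose that $C_{j',k'}$ is empty whenever $j'+k'<j+k$. Then for every $w\in C_{j,k}$ and any reports,
\[
\norm{g_u}^2\le(1-\eta)^{-6}\max\Big\{\frac{E}{Y_j}\,\phi(w),\ V(u)\Big\}.
\]
\end{lemma}

When the stopping test succeeds, $\phi(w)/Y_j\le e^\xi$. The bound is then in terms of $E$, although the server never needs to know $E$. In the proof of our main theorem, we show that the scores keep $Z(u)$ small and that each unsuccessful epoch empties its cell.

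\begin{theorem}\label{thm:main}
Let $\rho\in(0,1]$ and $\kappa_\rho=(1+\rho)\kappa_*$. Let Assumption~\ref{asp:het} hold with $\kappa_\rho B^2<1$. For every $T\ge1$ and every Byzantine behavior, Algorithm~1 uses at most $T$ rounds and returns $\hat\theta$ with
\[
\norm{\nabla\loss_\cH(\hat\theta)}^2\le\frac{\kappa_\rho G^2+C_\rho L\Delta/T}{1-\kappa_\rho B^2},
\qquad C_\rho=\frac{8J^2}{\eta}=\mathcal O\big(\rho^{-5}\log^2(2/\rho)\big).
\]
\end{theorem}

\begin{corollary}\label{cor:exact}
Let $f/n<1/(2+B^2)$. Algorithm~1 with $\rho=T^{-1/6}$ has error floor exactly $\varepsilon_*$. No algorithm, deterministic or randomized, has a smaller error floor.
\end{corollary}

In the setting of~\cite{fixing}, the optimal resilience is therefore $\frac{f}{n-2f}G^2$ for every $f<n/2$.

\section{Stochastic Extension}\label{sec:stoch}

With stochastic gradients we seek a guarantee in expectation, as in~\cite{fixing}. The server may then return a random iterate, and Proposition~\ref{prop:barrier} no longer applies.

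\subsection{Description of Robust D-SHB}

We use the distributed stochastic heavy ball method (D-SHB) of~\cite{history,fixing}. At step $t$, honest worker $i$ draws a stochastic gradient $g_t^{(i)}$ at $\theta_{t-1}$ and reports
\[
m_t^{(i)}=(1-\alpha)m_{t-1}^{(i)}+\alpha g_t^{(i)},\qquad m_0^{(i)}=0 .
\]
The server sets $R_t=\CWTM(m_t^{(1)},\dots,m_t^{(n)})$ and $\theta_t=\theta_{t-1}-\gamma R_t$. Its output $\hat\theta$ is uniform on $\theta_0,\dots,\theta_{T-1}$.

\subsection{Analysis of Robust D-SHB with CWTM}

\begin{assumption}[Bounded variance]\label{asp:var}
Given the past, the noises $\nu_t^{(i)}=g_t^{(i)}-\nabla\loss_i(\theta_{t-1})$, $i\in\cH$, are independent and centered, with second moments at most $\sigma^2$.
\end{assumption}

\begin{theorem}\label{thm:shb}
Let $\rho\in(0,1]$, and let Assumptions~\ref{asp:het} and~\ref{asp:var} hold with $\kappa_\rho B^2<1$. With $\alpha=T^{-1/2}$ and $\gamma=\alpha\sqrt\rho/(4L)$,
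\[
\E\norm{\nabla\loss_\cH(\hat\theta)}^2\le\frac1{1-\kappa_\rho B^2}
\Big(\kappa_\rho G^2+\frac{8(\kappa_*+1/h)\sigma^2+24L\Delta}{\rho\sqrt T}\Big).
\]
\end{theorem}

Taking $\rho=T^{-1/4}$ gives the error floor $\varepsilon_*$, which is optimal by Proposition~\ref{prop:lower}. The earlier floors are $36\kappa G^2$ for $B=0$~\cite{fixing} and $\mathcal O(\kappa G^2/(1-\kappa B^2))$ for $\kappa B^2$ below a constant~\cite{ruan}.

\section{Conclusion and Future Work}

The minimax error of smooth Byzantine ML under $(G,B)$-gradient dissimilarity is $fG^2/(n-(2+B^2)f)$. The trimmed mean attains it in expectation. Attaining it deterministically requires more than robust aggregates, and LBR does so. We leave open the best possible dependence of $C_\rho$ on $\rho$, and in particular whether a deterministic algorithm can guarantee $\varepsilon_*+\mathcal O(1/T)$.

\appendix
\section*{Organization of the Appendix}

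Appendix~\ref{app:robust} analyzes the trimmed mean and robust D-GD. Appendix~\ref{app:lower} proves the two lower bounds. Appendix~\ref{app:lbr} analyzes LBR, and Appendix~\ref{app:shb} analyzes D-SHB.

We use the following form of smoothness throughout. If $\mu=\nabla\loss_\cH(\theta)$, $v\in\R^d$ and $\gamma>0$, then
\begin{equation}\label{eq:descent}
\frac2\gamma\big(\loss_\cH(\theta)-\loss_\cH(\theta-\gamma v)\big)
\ge2\ip{\mu}{v}-\gamma L\norm v^2
=\norm\mu^2-\norm{v-\mu}^2+(1-\gamma L)\norm v^2 .
\end{equation}
Taking $\theta=\theta_0$, $v=\mu$ and $\gamma=1/L$ gives $\norm{\nabla\loss_\cH(\theta_0)}^2\le2L\Delta$.

\section{Robustness Analysis}\label{app:robust}

\subsection{Proof of Proposition~\ref{prop:cwtm}}

Both sides of the robustness inequality are sums over coordinates, so we may assume $d=1$. Sort the inputs as $x_{(1)}\le\dots\le x_{(n)}$, and those indexed by $S$ as $y_1\le\dots\le y_h$. Since $S$ omits $f$ inputs, $x_{(k)}\le y_k\le x_{(k+f)}$ for $k\le h$. Hence
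\[
y_k\le x_{(k+f)}\le y_{k+f}\qquad(1\le k\le n-2f).
\]
Averaging over $k$ shows that the trimmed mean lies between $\bar x_{A}$ and $\bar x_{A'}$, for two subsets $A,A'\subset S$ of size $n-2f=h-f$.

It remains to bound the mean of such a subset. This is a classical inequality~\cite{mallows}, whose proof we recall. We have
\[
\bar x_A-\bar x_S=\sum_{i\in S}\Big(\frac{\mathbf 1_A(i)}{h-f}-\frac1h\Big)(x_i-\bar x_S).
\]
The squares of the coefficients sum to $\frac1{h-f}-\frac1h=\kappa_*/h$. By Cauchy--Schwarz, $(\bar x_A-\bar x_S)^2\le\kappa_*\Var_S(x)$. The same holds for $A'$, and so for every point between $\bar x_A$ and $\bar x_{A'}$. \qed

\subsection{Proof of Lemma~\ref{lem:gd}}

Proposition~\ref{prop:cwtm} and Assumption~\ref{asp:het} give
\begin{equation}\label{eq:oracle}
\norm{R_t-\mu_t}^2\le\kappa_*G^2+\kappa_*B^2\norm{\mu_t}^2 .
\end{equation}
By~\eqref{eq:descent} with $\gamma=1/L$,
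\[
(1-\kappa_*B^2)\norm{\mu_t}^2\le\kappa_*G^2+2L\big(\loss_\cH(\theta_{t-1})-\loss_\cH(\theta_t)\big).
\]
Averaging over $t$ proves the first claim. In particular, some $t$ has $\norm{\mu_t}^2\le E_0$. For this $t$, the right side of~\eqref{eq:oracle} is at most $E_0$, so $\norm{R_t}\le2\sqrt{E_0}$. \qed

\section{Lower Bounds}\label{app:lower}

It suffices to take $d=1$, since the losses may ignore the other coordinates. Both proofs use the following computation. If $n-2f$ numbers equal $z$ and $f$ numbers equal $z+\frac hf(p-z)$, then
\begin{equation}\label{eq:two}
\text{their mean is }p\quad\text{and their variance is }(p-z)^2/\kappa_* .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $\beta=\min\{1,\kappa_*B^2\}$. For $\omega>0$ and $j\in\{1,2\}$, define
\[
p_1(\theta)=\sqrt{2\varepsilon}\cos\omega\theta,\qquad
p_2(\theta)=\sqrt{2\varepsilon}\sin\omega\theta,\qquad
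r_j=\sqrt{(1-\beta)\varepsilon+\beta p_j^2}.
\]
The hypothesis on $\varepsilon$ gives $r_j^2\le\kappa_*(G^2+B^2p_j^2)$. With $y=\cos2\omega\theta$, we have $p_{1,2}^2=\varepsilon(1\pm y)$ and $r_{1,2}^2=\varepsilon(1\pm\beta y)$. Therefore
\[
(r_1+r_2)^2=2\varepsilon\big(1+\sqrt{1-\beta^2y^2}\big)\ge2\varepsilon\big(1+\sqrt{1-y^2}\big)=(|p_1|+|p_2|)^2 .
\]
So the intervals $[p_j-r_j,p_j+r_j]$ intersect, and both contain
\[
z=\tfrac12\max_j(p_j-r_j)+\tfrac12\min_j(p_j+r_j).
\]

Partition $[n]$ into sets $I_0,I_1,I_2$ of sizes $n-2f,f,f$. Let $\loss_i'=z$ for $i\in I_0$, and $\loss_i'=z+\frac hf(p_j-z)$ for $i\in I_j$. These derivatives are fixed Lipschitz functions of $\omega\theta$, so they are $L$-Lipschitz for small $\omega$. They change sign under $\theta\mapsto\theta+\pi/\omega$, so the losses are periodic and bounded.

By~\eqref{eq:two}, the set $\cH_j=I_0\cup I_j$ has mean gradient $p_j$ and gradient variance at most $r_j^2/\kappa_*$. It thus satisfies Assumption~\ref{asp:het}. Let every worker $i$ report $\loss_i'$. The law of $\hat\theta$ is then the same whether $\cH=\cH_1$ or $\cH=\cH_2$. Since $p_1^2+p_2^2\equiv2\varepsilon$, we have $\E\,p_j(\hat\theta)^2\ge\varepsilon$ for some $j$. \qed

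\subsection{Proof of Proposition~\ref{prop:barrier}}

Let $z=\sqrt{\kappa_*}\,G$ and $M=2z/(1-\kappa_*B^2)$. Fix $T$, and let $\hat\theta$ be the output of the algorithm when every aggregate equals $z$. Define
\[
p(\theta)=\max\Big\{0,\ M-\frac{fL}{h}|\theta-\hat\theta|\Big\}.
\]
Give $n-2f$ honest workers the derivative $z$, and the other $f$ honest workers the derivative $z+\frac hf(p-z)$. All these losses are $L$-smooth and $\loss_\cH'=p$. Moreover, $\Delta\le\int p=hM^2/(fL)$, a bound independent of $T$.

Since $0\le p\le M$, we have $(1-\kappa_*B^2)p^2\le2zp$. This is equivalent to $(p-z)^2\le\kappa_*(G^2+B^2p^2)$, so Assumption~\ref{asp:het} holds by~\eqref{eq:two}.

Let the Byzantine workers always report $z$. Then $h$ reports equal $z$ in every round. They have variance zero, so any robust rule outputs $z$. The algorithm therefore returns $\hat\theta$, and its error is $M^2=4\varepsilon_*/(1-\kappa_*B^2)$. \qed

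\section{Proof of Theorem~\ref{thm:main}: Analysis of LBR}\label{app:lbr}

\subsection{Proof Overview}

We first restate Proposition~\ref{prop:cwtm} in terms of $V$, and prove Lemmas~\ref{lem:chi} and~\ref{lem:cert}. We then verify the hypotheses of Lemma~\ref{lem:cert} by induction over the cells. Finally, we show that if all cells are emptied, then $r$ is so small that $\theta^\dagger$ is a valid output.

\subsection{Proof of Supporting Lemmas}

\begin{lemma}\label{lem:V}
For any reports, $V(u)\le\kappa_*\Var_\cH(g)$, and $\norm{g_w-R}^2\le V(w)$ for all $w\in W$.
\end{lemma}

\begin{proof}
Let $u_S$ be uniform on a set $S$ of size $h$, and let $D=\norm{g_{u_S}-R}^2$. Since $f/h=\kappa_*/(1+\kappa_*)$,
\[
V(u_S)=\frac{\kappa_*\Var_S(g)+\kappa_*D}{1+\kappa_*}.
\]
This is a convex combination of $\kappa_*\Var_S(g)$ and $D$. Proposition~\ref{prop:cwtm} therefore gives $D\le V(u_S)\le\kappa_*\Var_S(g)$. The vectors $u_S$ are the vertices of $W$. The convex function $\norm{g_w-R}^2-V(w)$ is nonpositive at each of them, and hence on $W$.
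\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chi}]
Write $x_i=hw_i$, $x_i'=hw_i'$ and $e_i=hu_i=\mathbf 1_\cH(i)$. All of these lie in $[0,1]$. Also $x_i'-x_i=\alpha(e_i-x_i)$ and $\sum_i(e_i-x_i)=0$. Using $\log y\ge1-1/y$, and then subtracting this zero sum,
\[
\frac f\alpha\big(\Psi(w)-\Psi(w')\big)
\ge(1+a)\sum_i\frac{e_i-x_i}{x_i'+a}
=\sum_i\frac{(e_i-x_i)(1-x_i')}{x_i'+a}.
\]
For $i\in\cH$, we have $1-x_i'=(1-\alpha)(1-x_i)$ and $x_i'+a=(1-\alpha)(x_i+\zeta)$. The $i$-th term of the last sum is then $(1-x_i)^2/(x_i+\zeta)$.

For each of the $f$ indices $i\notin\cH$, we have $x_i'=(1-\alpha)x_i$, and the term is
\[
-\frac{x_i(1-x_i')}{(1-\alpha)x_i+a}\ge-\frac{1-x_i'}{1-\alpha}=x_i-\frac1{1-\alpha}.
\]
With $\pi_i=x_i+\zeta e_i$, these facts give
\[
f\chi\ge\sum_i\frac{(e_i-x_i)^2}{\pi_i}\ge0 .
\]
Indices with $\pi_i=0$ have $e_i=x_i=0$ and are omitted. Finally, $g_u-g_w=\frac1h\sum_i(e_i-x_i)(g^{(i)}-R)$. By Cauchy--Schwarz,
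\[
\norm{g_u-g_w}^2\le\frac{f\chi}{h^2}\sum_i\pi_i\norm{g^{(i)}-R}^2=\chi\big(V(w)+\zeta V(u)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Let $s=E/Y_j$ and $M=\max\{s\phi(w),V(u)\}$.

\emph{Case $s>\eta^{-2}$.} Then $\phi(w)\le\eta^2M$. By Lemma~\ref{lem:V},
\[
\norm{g_u}\le\norm{g_u-R}+\norm{R-g_w}+\norm{g_w}\le\sqrt{V(u)}+2\sqrt{\phi(w)}\le(1+2\eta)\sqrt M .
\]
This suffices because $1+2\eta\le(1-\eta)^{-2}$.

\emph{Case $s\le\eta^{-2}$.} We apply Lemma~\ref{lem:chi} with $\alpha=\eta/(1+s)$. The point $w'$ belongs to $C_{j',k'}$, where
\[
j'=\Big\lceil\frac{\log(Z(w')/Y_0)}{\xi}\Big\rceil\ge0,\qquad
k'=\Big\lceil\frac{\Psi(w')}{c\xi}\Big\rceil\ge0 .
\]
Hence $j'+k'\ge j+k$, and
\[
\frac{\Psi(w)-\Psi(w')}{c}\le(k-k'+1)\xi\le(j'-j+1)\xi\le\log\frac{Z(w')}{Y_j}+2\xi .
\]
By convexity, $Z(w')\le(1-\alpha)Y_j+\alpha E$, so the logarithm is at most $\alpha(s-1)$. Since $2\xi/\alpha=\eta(1+s)$ and $\alpha\le\eta$,
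\begin{equation}\label{eq:chi}
\chi+\eta\le\Big[\frac1{1-\eta}+\eta-c(1-\eta)\Big]+c(1+\eta)s\le(1-\eta)^{-4}s .
\end{equation}
The bracket is nonpositive because $c(1-\eta)=\frac1{1-\eta}+\frac{\eta}{(1-\eta)^2}$.

Lemma~\ref{lem:chi} and Cauchy--Schwarz in $\R^2$ give
\[
\norm{g_u}^2\le\Big(\sqrt\chi\,\sqrt{V(w)+\zeta V(u)}+\sqrt\eta\,\frac{\norm{g_w}}{\sqrt\eta}\Big)^2
\le(\chi+\eta)\big(\phi(w)+\zeta V(u)\big).
\]
We have $\alpha s\le\eta$ and $as\le\eta$, so $\zeta s\le2\eta/(1-\eta)$. Together with~\eqref{eq:chi}, this yields
\[
\norm{g_u}^2\le(1-\eta)^{-4}\Big(1+\frac{2\eta}{1-\eta}\Big)M\le(1-\eta)^{-6}M.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Since $J\ge6$, the algorithm uses at most $N\big(1+(J+1)(J+2)/2\big)\le NJ^2\le T$ rounds. If $N=0$, then $T<J^2$ and $\norm{\nabla\loss_\cH(\theta_0)}^2\le2L\Delta\le C_\rho L\Delta/T$. So assume $N\ge1$, and define
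\begin{equation}\label{eq:E}
E=\frac{\kappa_*G^2+2L\Delta/(\eta N)}{1-\kappa_\rho B^2}.
\end{equation}
Since $N\ge T/(2J^2)$ and $1+\rho\le2$, it suffices to bound the error by $(1+\rho)E$. We use the following implication for $x\ge0$, which follows by considering each term of the maximum:
\begin{equation}\label{eq:self}
x\le(1+\rho)\max\{E,\ \kappa_*G^2+\kappa_*B^2x\}\quad\Longrightarrow\quad x\le(1+\rho)E .
\end{equation}

\paragraph{The invariant.} Suppose $r>0$. We claim that, before and after each fully processed pair,
\begin{center}
$Z(u)\le E$, and the cells of all processed pairs are empty.
\end{center}
Initially, $Z(u)=r^2/4\le E_0\le E$ by Lemma~\ref{lem:gd}. The function $Z$ stays convex and only increases, so empty cells stay empty. Skipping a pair preserves the claim.

Now consider an epoch for $(j,k)$, and assume the claim at its start. By the order in which pairs are processed, Lemma~\ref{lem:cert} applies at every step of this epoch.

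\paragraph{Stopping is correct.} If the algorithm stops at step $t$, put $\lambda_t=1$. Then at every step, $\lambda_t\le1$ and $\lambda_t\phi_t(w_t)\le e^\xi Y_j$. Lemma~\ref{lem:V} and Assumption~\ref{asp:het} give
\begin{equation}\label{eq:Vu}
\lambda_tV_t(u)\le\kappa_*G^2+\kappa_*B^2\lambda_t\norm{\mu_t}^2 .
\end{equation}
Also,
\[
e^\xi(1-\eta)^{-6}\le(1-\eta)^{-7}\le(1-\rho/2)^{-1}\le1+\rho .
\]
Multiplying the bound of Lemma~\ref{lem:cert} by $\lambda_t$ thus shows that $x=\lambda_t\norm{\mu_t}^2$ satisfies the premise of~\eqref{eq:self}. Hence, at every step,
\begin{equation}\label{eq:damped}
\lambda_t\norm{\mu_t}^2\le(1+\rho)E .
\end{equation}
At a stopping step this is the required bound. Suppose from now on that the epoch ends without stopping.

\paragraph{The honest score stays small.} Apply~\eqref{eq:descent} with $\gamma=\lambda_t/L$ and $v=v_t$. Since $\lambda_t\le1$,
\[
\lambda_t\big(2\ip{\mu_t}{v_t}-\norm{v_t}^2\big)\le2L\big(\loss_\cH(\theta_{t-1})-\loss_\cH(\theta_t)\big).
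\]
The epoch starts at $\theta_0$, so the right sides sum to at most $2L\Delta$. Using~\eqref{eq:Vu}, \eqref{eq:damped} and then~\eqref{eq:E},
\[
\ip{u}{\bar b}=\frac1N\sum_t\lambda_t\Big(V_t(u)+\frac{2\ip{\mu_t}{v_t}-\norm{v_t}^2}{\eta}\Big)
\le\kappa_*G^2+\kappa_\rho B^2E+\frac{2L\Delta}{\eta N}=E .
\]
So the update preserves $Z(u)\le E$.

\paragraph{The cell is emptied.} Let $C$ be the compact convex set $C_{j,k}$ used during the epoch. For $w\in C$, the definition of the scores and the optimality of $w_t$ give
\[
\ip{w}{b_t}=V_t(w)+\frac{\norm{v_t}^2+2\ip{v_t}{g_w-v_t}}{\eta}
=\phi_t(w_t)+\ip{\nabla\phi_t(w_t)}{w-w_t}\ge\phi_t(w_t).
\]
Thus $\ip{w}{\bar b}\ge Y_{j+1}>Y_j$ on all of $C$. After the update, $C_{j,k}$ is empty. This proves the invariant.

\paragraph{Final step.} It remains to treat the output $\theta^\dagger$. We claim that $r\le2\eta\sqrt E$ in this case. This is clear if $r=0$. Otherwise all pairs have been processed, so $C_{2K,4K}$ is empty. Now
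\[
\Psi(u)=(1+a)\log(1+\eta^{-3})\le4c\log(1/\eta)\le c\,(4K)\,\xi .
\]
So $u$ must violate the other constraint of that cell. This gives $E\ge Z(u)>Y_{2K}\ge r^2/(4\eta^2)$, which proves the claim.

Let $x=\norm{\nabla\loss_\cH(\theta^\dagger)}^2$. By~\eqref{eq:oracle}, $\sqrt x\le r+\sqrt{\kappa_*G^2+\kappa_*B^2x}$. Therefore
\[
x\le(1+2\eta)^2\max\{E,\ \kappa_*G^2+\kappa_*B^2x\}.
\]
Since $(1+2\eta)^2\le1+\rho$, the implication~\eqref{eq:self} gives $x\le(1+\rho)E$. \qed

\subsection{Proof of Corollary~\ref{cor:exact}}

The hypothesis is equivalent to $\kappa_*B^2<1$. With $\rho=T^{-1/6}$, we have $\kappa_\rho\to\kappa_*$ and $C_\rho/T=\mathcal O(T^{-1/6}\log^2T)\to0$. Theorem~\ref{thm:main} applies for all large $T$, and its bound tends to $\varepsilon_*$ uniformly over $\Delta\le D$. Proposition~\ref{prop:lower} gives the converse. \qed

\section{Proof of Theorem~\ref{thm:shb}: Analysis of Robust D-SHB}\label{app:shb}

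\paragraph{Notation.} For a random sequence $x=(x_t)_{t\le T}$ in a Euclidean space, let
\[
|x|^2=\frac1T\sum_{t=1}^T\E\norm{x_t}^2,\qquad (Ax)_t=\alpha\sum_{s=1}^t(1-\alpha)^{t-s}x_s .
\]
All second moments below are finite, by induction on $t$ using Proposition~\ref{prop:cwtm}, smoothness and the two assumptions. Jensen's inequality gives $|Ax|\le|x|$. If $x$ is a martingale difference sequence with $\E\norm{x_t}^2\le\tau^2$, then orthogonality gives
\[
|Ax|^2\le\frac{\alpha^2\tau^2}{1-(1-\alpha)^2}\le\alpha\tau^2 .
\]
We have $m^{(i)}=Ag^{(i)}$ for $i\in\cH$. A bar denotes an average over $\cH$.

\paragraph{Aggregation error.} For a tuple $x=(x^{(i)})_{i\in\cH}$, let $Px=h^{-1/2}(x^{(i)}-\bar x)_{i\in\cH}$. Then $\norm{Px}^2=\Var_\cH(x)\le\frac1h\sum_{i\in\cH}\norm{x^{(i)}}^2$, and $P$ commutes with $A$. We split $g$ into its mean $g-\nu$ and its noise $\nu$. Proposition~\ref{prop:cwtm} and the two assumptions give
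\[
|R-\bar m|\le\sqrt{\kappa_*}\,\big(|AP(g-\nu)|+|AP\nu|\big)
\le\sqrt{\kappa_*(G^2+B^2|\mu|^2)}+\sigma\sqrt{\kappa_*\alpha}.
\]

\paragraph{Momentum deviation.} We have $\bar m-\mu=A\bar\nu+(A\mu-\mu)$, with $|A\bar\nu|\le\sigma\sqrt{\alpha/h}$. Let $\delta_1=0$ and $\delta_t=\mu_{t-1}-\mu_t$ for $t\ge2$. Smoothness gives $|\delta|\le\gamma L|R|$. By induction on $t$,
\[
(A\mu)_t-\mu_t=-(1-\alpha)^t\mu_1+\frac{1-\alpha}{\alpha}(A\delta)_t .
\]
Since $\norm{\mu_1}^2\le2L\Delta$, we obtain
\[
|\bar m-\mu|\le\sigma\sqrt{\frac\alpha h}+\sqrt{\frac{2L\Delta}{\alpha T}}+\frac{\gamma L}{\alpha}|R| .
\]

\paragraph{Final step.} We add the two bounds and use $(y_0+\dots+y_4)^2\le(1+\rho)y_0^2+\frac8\rho\sum_{i=1}^4y_i^2$. As $\gamma L/\alpha=\sqrt\rho/4$, this gives
\[
|R-\mu|^2\le\kappa_\rho\big(G^2+B^2|\mu|^2\big)+\frac{8\alpha(\kappa_*+1/h)\sigma^2}{\rho}+\frac{16L\Delta}{\rho\alpha T}+\frac12|R|^2 .
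\]
On the other hand, summing~\eqref{eq:descent} with $v=R_t$ and using $\gamma L\le1/2$ gives
\[
|\mu|^2+\frac12|R|^2\le|R-\mu|^2+\frac{2\Delta}{\gamma T}\le|R-\mu|^2+\frac{8L\Delta}{\rho\alpha T}.
\]
When we combine these two inequalities, the terms $\frac12|R|^2$ cancel. Substituting $\alpha=T^{-1/2}$ and $|\mu|^2=\E\norm{\nabla\loss_\cH(\hat\theta)}^2$ completes the proof. \qed

\end{document}
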